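# Random Markovian channels and their Lindblad operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel on an $N$-level system is called Markovian if it is the exponential of a time-independent Lindblad operator. We ask which ensemble of Lindblad operators arises when the flat measure on channels is conditioned on this property, and we answer for $N\to\infty$. Up to a bounded factor, Markovian channels occupy the fraction $N^{-1}(\beta N^2)^{N^2}e^{-N^4}$ of all channels, where $\beta=6e(e-1)/\sqrt{11}$. A typical Markovian channel has a unique generator, with Kossakowski matrix of trace close to $N$ and Hamiltonian satisfying $\mathrm{Tr}H^2\sim3/N$. The law of the channel is mutually contiguous with that of an explicit random matrix model. The model combines a GUE Hamiltonian with a Wishart-type dissipator whose anticommutator term has its variance enlarged by $12/11$.

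*Introduction.* The evolution of an open $N$-level system can be specified by a channel $\Lambda$, which describes one time step, or by a master equation $\dot\rho=\mathcal L(\rho)$. A generator of a semigroup of channels has the form [2,3]

$$\mathcal L(\rho)=-i[H,\rho]+\Phi_K(\rho)-\tfrac12\{\Gamma_K,\rho\},\qquad \Phi_K(\rho)=\sum_{j,l=1}^{n}K_{jl}F_j\rho F_l ,\tag{1}$$

where $n=N^2-1$ and $\Gamma_K=\Phi_K^\dagger(\mathbb 1)$. The $F_j$ form an orthonormal basis of traceless Hermitian matrices. The traceless Hamiltonian $H$ and the Kossakowski matrix $K\ge0$ are determined by $\mathcal L$. Channels of the form $e^{\mathcal L}$ are called *Markovian* [4].

Channels form a compact convex set, so the flat (Hilbert–Schmidt) measure defines a canonical random channel [5,6]. Generators form a cone, and sampling them requires choices. Denisov, Laptyeva, Tarnowski, Chruściński and Życzkowski [1] took a Wishart matrix with $\mathrm{Tr}K=N$ and a GUE Hamiltonian with $\mathrm{Tr}H^2=\alpha^2/N$. They found a lemon-shaped spectrum at $\alpha=0$, which deforms as $\alpha$ grows. In later studies the relative weight of the Hamiltonian has remained a free parameter [7,8].

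In this Letter we let the flat measure make these choices. We draw a random channel, condition it on being Markovian, and determine its generator. The outcome is close to the ensemble of Ref. [1], with the same normalization of $K$ and with $\alpha=\sqrt3$, but one correction survives at large $N$.

This requires knowing how rare Markovian channels are. Wolf, Eisert, Cubitt and Cirac [4] found numerically that they make up 2% of qubit channels, and recognizing them is NP-hard in general [9]. Their geometry and relative volume have been studied within the Pauli and Weyl families [10–12], in which all maps commute. The related question for dynamics with two time steps is considered in Ref. [13]. The volume of the set of all channels is known [6,14]. We know of no earlier large-$N$ asymptotics for its Markovian part, even on the exponential scale.

We first give the volume, then the ensemble, and then explain where the constants come from. Complete proofs are in the Supplemental Material.

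*Random quantum channels.* Let $p_N$ be the probability that a channel drawn from the flat measure is Markovian. We write $a_N\asymp b_N$ if the ratio stays between two positive constants for large $N$.

**Theorem 1.** *As $N\to\infty$,*

$$p_N\asymp \frac1N\,(\beta N^2)^{N^2}\,e^{-N^4},\qquad \beta=\frac{6e(e-1)}{\sqrt{11}}\approx 8.45 .\tag{2}$$

The set of channels has dimension $N^4-N^2$. Thus Markovianity costs a factor $1/e$ per dimension: the ratio of the volume radii of the two sets tends to $1/e$.

*Random matrix model.* Put $M=nN$ and $M'=\lfloor 11M/12\rfloor$, and denote the traceless part of a matrix $A$ by $A^\circ$. Sample independently:

- a Haar isometry $V$ of size $M\times N$, cut into square blocks $V_1,\dots,V_n$;
- a matrix $\Gamma=G^\dagger G$, where $G$ is $M'\times N$ with independent centered complex Gaussian entries of variance $1/M'$;
- a traceless Hermitian $H$ with density proportional to $\exp(-\frac M6\mathrm{Tr}H^2)$, so that $\mathbb E\,\mathrm{Tr}H^2=3/N$.

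Define $\mathcal L$ by (1) with

$$\Phi_K(\rho)=\sum_{k=1}^nY_k^\circ\rho\,Y_k^{\circ\dagger},\qquad Y_k=V_k\Gamma^{1/2}.\tag{3}$$

We call this ensemble $Q$. If $M'$ were replaced by $M$, the $Y_k$ would be independent Ginibre matrices. Then $K$ would be the Wishart matrix of Ref. [1], with its trace fixed on average.

**Theorem 2.** *Let $\mu$ be the flat measure on channels conditioned on Markovianity. For every sequence of Borel sets $\mathcal A_N$ of channels,*

$$\mu(\mathcal A_N)\to0\quad\Longleftrightarrow\quad Q(e^{\mathcal L}\in\mathcal A_N)\to0 .$$

So the two laws are mutually contiguous, and every limit in probability is the same for both. Let $P(X)=(\mathrm{Tr}X)\,\mathbb 1/N$, and write the eigenvalues of $\mathcal L$ as $0,\lambda_1,\dots,\lambda_n$.

**Corollary.** *With $\mu$-probability tending to one, $\Lambda$ has exactly one Lindblad generator and is within $C/N$ of $e^{-1}\mathrm{id}+(1-e^{-1})P$ as an operator on the Hilbert–Schmidt space. Moreover, in probability,*

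$$\mathrm{Tr}K-N\to0,\quad N\,\mathrm{Tr}H^2\to3,\quad N\,\mathrm{Tr}(\Gamma_K-\mathbb 1)^2\to\frac{12}{11},\quad \sum_{a=1}^n(\lambda_a+1)^2\to-\frac{60}{11}.\tag{4}$$

In the Wishart ensemble of Ref. [1] the third limit equals $1$ for every $\alpha$. The factor $12/11$ therefore cannot be dropped from Theorem 2.

*Origin of the constants.* Put $\mathrm{shc}\,z=(\sinh z)/z$ and $\varphi(z)=(e^z-1)/z$. The modulus of the Jacobian of $\mathcal L\mapsto e^{\mathcal L}$ is

$$J=e^{-M\,\mathrm{Tr}K}\prod_{a,b=1}^n\Big|\mathrm{shc}\frac{\lambda_a-\lambda_b}{2}\Big|\ \prod_{a=1}^n|\varphi(\lambda_a)| .\tag{5}$$

The first factor is a Wishart weight with mean trace $N-1/N$. If the $\lambda_a$ are close together, the logarithm of the second factor begins with

$$\frac1{24}\sum_{a,b}(\lambda_a-\lambda_b)^2=\frac n{12}\mathrm{Tr}(K^\circ K^{\circ T})+\frac M{24}\mathrm{Tr}(\Gamma_K^\circ)^2-\frac M6\mathrm{Tr}H^2 .\tag{6}$$

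The last term confines the Hamiltonian and gives $\alpha=\sqrt3$. The middle term competes with the Wishart weight of $\Gamma_K^\circ$, which is approximately $\exp[-\frac M2\mathrm{Tr}(\Gamma_K^\circ)^2]$, and $\frac12-\frac1{24}=\frac12\cdot\frac{11}{12}$. The first term stays of order one.

*General Lindblad operators.* The expansion (6) does not control generators with widely separated relaxation rates $x_a=-\mathrm{Re}\,\lambda_a$. For them the second factor in (5) can cancel most of the first, and the main task is to show that they carry negligible volume.

We bound $J$ in terms of a weighted sum $\sum_a w_ax_a$. We then extend the sum rule $\sum_ax_a=N\,\mathrm{Tr}K$ to such weights. The starting point is Lindblad's dissipation function [3], applied to individual relaxation rates in Ref. [15]. Up to a correction small in trace norm, the weighted sum depends on the eigenvectors of $\mathcal L$ only through three $N\times N$ matrices. These have few enough parameters to allow a union bound.

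*Conclusions.* The flat measure on channels selects an ensemble of Lindblad operators with no free parameters. In the notation of the Ginibre-type model of Ref. [1], it corresponds to the correction term $W=\sqrt{12/11}\,C+i\sqrt3H'$. Spectral boundaries of models of this kind are studied in Ref. [8]. We have not derived the limiting eigenvalue density, but Theorem 2 reduces that problem to the explicit ensemble (3). The bounded factor in (2) remains undetermined, and time-dependent generators are not treated here.

---

## Supplemental Material

Throughout, $N$ is large and $C,c>0$ are constants that may change from line to line. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Superoperators act on the Hilbert–Schmidt space. We view $K$ as an operator on its traceless subspace, so that $K=\sum_k|Y_k^\circ\rangle\langle Y_k^\circ|$ in (3). We write $\lambda_a=-x_a+iy_a$, where $x_a\ge0$.

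We use Kahan's theorem [16]: if $A$ is Hermitian or anti-Hermitian and $B$ is arbitrary, the eigenvalues of $A+B$ can be matched to those of $A$ with total squared error at most $2\|B\|_2^2$.

### A. Volume elements

Lebesgue measures on spaces of Hermitian matrices are normalized by $\|\cdot\|_2$. The normalization of a $d\times d$ complex Wishart matrix with $a$ degrees of freedom is

$$Z_d(a)=\int_{W>0}(\det W)^{a-d}e^{-\mathrm{Tr}W}dW=(2\pi)^{d(d-1)/2}\prod_{j=1}^d(a-j)!\,.$$

By Stirling's formula,

$$Z_N(a)\asymp(2\pi/a)^{N^2/2}(a/e)^{aN}\qquad\text{for }a\asymp N^3.\tag{S1}$$

We normalize the flat volume as Lebesgue measure on Choi matrices times $\delta(\Lambda^\dagger(\mathbb 1)-\mathbb 1)$. For a map with $N^2$ independent standard Ginibre Kraus operators, the Choi matrix is Wishart with $N^2$ degrees of freedom, and $\Lambda^\dagger(\mathbb 1)$ is Wishart with $N^3$. Evaluating the density of the latter at $\mathbb 1$ gives (cf. [6])

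$$\mathrm{vol}(\text{all channels})=Z_{N^2}(N^2)/Z_N(N^3).\tag{S2}$$

A Hermiticity-preserving map has a unique form $X\mapsto\Phi_K(X)+AX+XA^\dagger$, with $A=A_{\rm h}-iH$, where $K,A_{\rm h},H$ are Hermitian and $H$ is traceless. Its Choi matrix is $K+|A\rangle\langle\mathbb 1|+|\mathbb 1\rangle\langle A|$. The volume element is therefore $2\sqrt N(2N)^n\,dK\,dA_{\rm h}\,dH$. Integrating out $\delta(\Gamma_K+2A_{\rm h})$ leaves the measure $N^{n+1/2}dK\,dH$ on generators. We put

$$Z_*=\int_{K\ge0}e^{-M\mathrm{Tr}K}dK=Z_n(n)M^{-n^2},\qquad v_N=N^{n+1/2}Z_* .\tag{S3}$$

In the basis $\mathbb 1/\sqrt N,F_1,\dots,F_n$ we have real matrices

$$\mathcal L=\begin{pmatrix}0&0\\ b&B\end{pmatrix},\qquad e^{\mathcal L}=\begin{pmatrix}1&0\\ \varphi(B)b&e^B\end{pmatrix}.$$

The derivative of $B\mapsto e^B$ has eigenvalues $e^{(\lambda_a+\lambda_b)/2}\mathrm{shc}\frac{\lambda_a-\lambda_b}2$. Together with $\mathrm{Tr}\mathcal L=-N\,\mathrm{Tr}K$, this proves (5). Since the $F_j$ are traceless,

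$$\mathrm{Tr}\mathcal L^2=\mathrm{Tr}KK^T+\tfrac N2\mathrm{Tr}\Gamma_K^2+\tfrac12(\mathrm{Tr}K)^2-2N\,\mathrm{Tr}H^2 .$$

Subtracting $(\mathrm{Tr}\mathcal L)^2/n$ and using $\mathrm{Tr}\Gamma_K=\mathrm{Tr}K$ proves (6).

Very large $K$ can be discarded at once. If $\mathrm{Tr}K>N^6$, then $\det e^B<e^{-N^7}$. Some row of $e^B$ then lies within $e^{-N^5}$ of the span of the preceding rows. All matrix entries of a channel are bounded by $N$, and $v_N\ge N^{-Cn^2}$. Hence

$$\mathrm{vol}\{e^{\mathcal L}:\mathrm{Tr}K>N^6\}\le N^{Cn^2}e^{-N^5}\le v_Ne^{-N^4}.\tag{S4}$$

### B. A weighted sum rule for relaxation rates

**Lemma 1.** *Let $\mathcal L$ have a stationary state $\omega>0$. Let $w_1,\dots,w_n\in(0,2]$ satisfy $\sum w_a=n$ and $\sum w_a^{-1}\le n(1+\log n)$, and put $h=-\sum\log w_a$. Then there are Hermitian operators $D>0$ and $T\le1$ on the traceless matrices such that*

$$\sum_aw_ax_a=N\,\mathrm{Tr}\big[D^{1/2}KD^{1/2}(1-T)\big],\qquad\det D\ge e^{-h},\qquad\|T\|_1\le2+C\sqrt{h\log N}.$$

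*Moreover, for some $N\times N$ matrices $0<\rho,\sigma\le2$,*

$$\langle Y,DY\rangle=\tfrac12\mathrm{Tr}(Y\rho Y^\dagger)+\tfrac12\mathrm{Tr}\big(\omega Y^\dagger\omega^{-1/2}\sigma\omega^{-1/2}Y\big).\tag{S5}$$

*Proof.* **The identity.** The subspace $\{X:\mathrm{Tr}\,\omega X=0\}$ is invariant under $\mathcal L^\dagger$, which has eigenvalues $\bar\lambda_a$ there. Choose a Schur basis $B_1,\dots,B_n$ of it, orthonormal for the scalar product $\mathrm{Tr}(\omega X^\dagger X')$. Then $\mathrm{Tr}(\omega B_a^\dagger\mathcal L^\dagger(B_a))=\bar\lambda_a$.

Write $K=\sum_k|Y_k\rangle\langle Y_k|$ with traceless $Y_k$. Direct expansion gives

$$\mathcal L^\dagger(X^\dagger X)-\mathcal L^\dagger(X^\dagger)X-X^\dagger\mathcal L^\dagger(X)=\sum_k[Y_k,X]^\dagger[Y_k,X].$$

Take $X=B_a$ and the expectation in $\omega$. With $U_a=B_a\omega^{1/2}$ and $\Delta Y=\omega^{-1/2}Y\omega^{1/2}$, this yields

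$$2x_a=\sum_k\|Y_kU_a-U_a\,\Delta Y_k\|_2^2 .\tag{S6}$$

Add $U_0=\omega^{1/2}$, for which the right side vanishes, and set $w_0=1$. Then $U_0,\dots,U_n$ is an orthonormal basis of all matrices, so $\sum_{a\ge0}U_aXU_a^\dagger=\sum_{a\ge0}U_a^\dagger XU_a=NP(X)$. Define

$$\rho=\frac1N\sum_{a\ge0}w_aU_aU_a^\dagger,\qquad\sigma=\frac1N\sum_{a\ge0}w_aU_a^\dagger U_a .$$

Both are positive definite, at most $2$, and of trace $N$. For arbitrary matrices $Y,Y'$ put $X=Y\rho^{1/2}$ and $X'=\sigma^{1/2}Y'$. Then

$$\frac1N\sum_{a\ge0}w_a\|YU_a-U_aY'\|_2^2=\|X\|_2^2+\|X'\|_2^2-2\,\mathrm{Re}\langle X,\mathcal CX'\rangle,\tag{S7}$$

$$\mathcal CX'=\frac1N\sum_{a\ge0}w_aU_a\sigma^{-1/2}X'U_a^\dagger\rho^{-1/2}.$$

Since (S7) is nonnegative, $\|\mathcal C\|\le1$.

Now take $Y$ traceless and $Y'=\Delta Y$. Then $\|X\|_2^2+\|X'\|_2^2=2\langle Y,DY\rangle$ with $D$ as in (S5). Define $T$ by $\langle Y,D^{1/2}TD^{1/2}Y\rangle=\mathrm{Re}\langle X,\mathcal CX'\rangle$. Equations (S6) and (S7) give the sum rule and $T\le1$. The maps $D^{1/2}Y\mapsto X$ and $D^{1/2}Y\mapsto X'$ have norm at most $\sqrt2$, so $\|T\|_1\le2\|\mathcal C\|_1$.

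**The determinant.** The eigenvalue of $\rho$ at a unit eigenvector $e_i$ is the average of the $w_a$ with weights $\|U_a^\dagger e_i\|^2/N$. These weights sum to $1/N$ over $i$. The same holds for $\sigma$ with $U_a$ in place of $U_a^\dagger$. By Jensen's inequality, for convex $f$,

$$N\,\mathrm{Tr}f(\rho),\ N\,\mathrm{Tr}f(\sigma)\ \le\ \sum_{a\ge0}f(w_a).\tag{S8}$$

We have $D=\frac12(D_\rho+\Delta D_\sigma\Delta)$. Here $D_\rho$ and $D_\sigma$ are right multiplication by $\rho$ and left multiplication by $\sigma$, compressed to the traceless matrices. The cofactor formula, $\mathrm{Tr}\rho=N$ and (S8) give

$$\det D_\rho=(\det\rho)^N\,\mathrm{Tr}\rho^{-1}/N\ge(\det\rho)^N\ge e^{-h},$$

and likewise for $D_\sigma$. The positive operator $\Delta$ preserves the traceless subspace and has determinant one there. Concavity of $\log\det$ gives $\det D\ge e^{-h}$.

**The trace norm.** Put $s=\sum(w_a-1)^2$. Then $s\le4\sum(w_a-1-\log w_a)=4h$. Write $\mathcal C=\mathcal R(P+\mathcal C_1)$, where $\mathcal R$ is right multiplication by $\rho^{-1/2}$ and

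$$\mathcal C_1X'=\frac1N\sum_{a\ge0}(w_aU_a\sigma^{-1/2}-U_a)X'U_a^\dagger .$$

Using orthonormality of the $U_a$, then $w_a^2\le2w_a$, and then (S8),

$$N^2\|\mathcal C_1\|_2^2=\sum_{a\ge0}\|(w_a-1)U_a+w_aU_a(\sigma^{-1/2}-1)\|_2^2\le2s+4N\,\mathrm{Tr}(1-\sigma^{1/2})^2\le6s .$$

Also $\|\mathcal R\|_2^2=N\,\mathrm{Tr}\rho^{-1}\le CN^2\log N$ by (S8). Hence $\|\mathcal R\mathcal C_1\|_1\le C\sqrt{h\log N}$. Finally, $\mathcal RP$ has rank one and $\|\mathcal C\|\le1$, so interlacing of singular values gives $\|\mathcal C\|_1\le1+\|\mathcal R\mathcal C_1\|_1$. ∎

### C. A global bound on the Jacobian

Put $u_{ab}=(x_b-x_a)/2$ and $v_{ab}=(y_b-y_a)/2$, and let $m(u)=\coth u-1/u$. Define

$$I_1=\sum_{a,b}\big[u_{ab}\,m(u_{ab})-\log\mathrm{shc}\,u_{ab}\big],\qquad I_2=\frac12\sum_{a,b}\log\frac{u_{ab}^2+v_{ab}^2}{u_{ab}^2+\sin^2v_{ab}},$$

with the summands extended by continuity. These measure the spread of the real and imaginary parts of the spectrum. We have $|\mathrm{shc}(u+iv)|^2=(\sinh^2u+\sin^2v)/(u^2+v^2)$, $\mathrm{shc}\,u\ge1$ and $|\varphi(\lambda_a)|\le1$. Therefore

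$$J\le J_0e^{-I_2},\qquad J_0=e^{-M\mathrm{Tr}K}\prod_{a,b}\mathrm{shc}\,u_{ab}.\tag{S9}$$

**Lemma 2.** *Integrating over all $H$ and all $K\ge0$ with $\mathrm{Tr}K\le N^6$,*

$$\int J_0\,e^{I_1/4-3I_2/4}\,dK\,dH\le Z_*\,e^{Cn\log^3N}.$$

*Proof.* **Weights.** The function $m$ is odd and increasing, with $|m|<1$. For $u>0$, the identity $m'=1-m^2-2m/u$ gives $u\ge2m/(1-m^2)$. Multiplying by $m'$ and integrating from $0$,

$$u\,m(u)-\log\mathrm{shc}\,u\ \ge\ -\log(1-m(u)^2)\ \ge\ c\min(u^2,1).\tag{S10}$$

Set $w_a=\frac1n\sum_b(1+m(u_{ab}))$. Then $w_a\in(0,2)$, $\sum w_a=n$, and $nw_a\ge\#\{b:x_b\ge x_a\}$. So these weights satisfy the hypotheses of Lemma 1. Antisymmetry of $u_{ab}$, (S10) and Jensen's inequality give

$$J_0=\exp\Big(-n\sum_aw_ax_a-I_1\Big),\qquad I_1\ge-2\sum_{a,b}\log(1+m(u_{ab}))\ge2nh.\tag{S11}$$

**A bound independent of $H$.** The generator $\mathcal L+(P-\mathrm{id})/n$ has Kossakowski matrix $K+1/M$ and rates $x_a+1/n$. It has the stationary state

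$$\omega=\int_0^\infty e^{-t}e^{nt\mathcal L}(\mathbb 1/N)\,dt .$$

Keeping only the term without jumps in the Dyson series shows that $e^{t\mathcal L}(\mathbb 1)\ge e^{-t\|\Gamma_K\|}$. Hence $\omega\ge N^{-9}$.

Apply Lemma 1 to this generator. Put $\tau=40\log N$ and $f_D(K)=\mathrm{Tr}\min(ND^{1/2}KD^{1/2},\tau)$, where the minimum is applied to the eigenvalues. Since $1-T\ge0$,

$$\sum_aw_ax_a+1\ge f_D(K)-\tau\|T\|_1,\qquad \tau\|T\|_1\le\tfrac12h+C\log^3N .$$

By (S5), $D$ is determined by the three Hermitian matrices $\rho$, $\omega$ and $\omega^{-1/2}\sigma\omega^{-1/2}$, each of norm at most $2N^9$. Round their entries to a grid of mesh $N^{-C}$, and add a small multiple of the identity to the resulting operator. This produces a fixed family $\mathcal D$ of at most $e^{Cn\log N}$ operators $0<D'\le2N^9$, one of which satisfies $D\le D'\le D+N^{-7}$.

For this $D'$ we have $\det D'\ge e^{-h}$. We also have $f_D(K)\ge f_{D'}(K)-1$. Indeed, $ND^{1/2}KD^{1/2}$ has the same eigenvalues as $NK^{1/2}DK^{1/2}$, and replacing $D$ by $D'$ raises them by at most $N^{-6}\mathrm{Tr}K\le1$ in total. Combining these bounds with (S11),

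$$J_0e^{I_1/4}\le e^{Cn\log^3N}\sum_{D'\in\mathcal D}(\det D')^n\,e^{-nf_{D'}(K)}.\tag{S12}$$

**Integration over $K$.** In each term substitute $W=ND'^{1/2}KD'^{1/2}$. The Jacobian is $N^{n^2}(\det D')^n$, and $W\le N^{17}$. Each term thus integrates to at most $2Z_*$, provided that

$$\int_{0\le W\le N^{17}}e^{-n\mathrm{Tr}\min(W,\tau)}dW\le2\int_{W\ge0}e^{-n\mathrm{Tr}W}dW .\tag{S13}$$

To prove (S13), pass to eigenvalues. The Laguerre integrals

$$L_j=\int_{\mathbb R_+^j}\prod_{i<l}(\kappa_i-\kappa_l)^2e^{-n\sum\kappa_i}d\kappa=n^{-j^2}\prod_{i=1}^ji!\,(i-1)!$$

satisfy $L_{j-1}\le n^{2n}L_j$ for $j\le n$. Configurations with exactly $r$ eigenvalues above $\tau$ contribute at most

$$n^rN^{34nr}e^{-n\tau r}L_{n-r}\le N^{-nr}L_n .$$

Summing over $r\ge0$ gives (S13).

**Integration over $H$.** The dissipative part of $\mathcal L$ has operator norm at most $2\,\mathrm{Tr}K\le2N^6$, so $|u_{ab}|\le N^6$. Suppose $\|H\|\ge N^9$. As $H$ is traceless, its spectrum has diameter at least $\|H\|$. By Kahan's theorem, one $y_a$ exceeds $\|H\|/2$ and another is below $-\|H\|/2$. At least $2(n-1)$ ordered pairs then have $|v_{ab}|\ge\|H\|/4$. Consequently, for all $H$,

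$$e^{-I_2}\le\min(1,N^9/\|H\|)^{2(n-1)}.\tag{S14}$$

The $3/4$ power of the right side has integral at most $e^{Cn\log N}$ over the $n$-dimensional space of Hamiltonians. Together with (S12) and (S13), this proves the lemma. ∎

### D. Localization of the measure

Let $Q_0$ be the law of $n$ independent complex Ginibre matrices $Y_k$ with entries of variance $1/M$. Under $Q_0$, the matrix $K=\sum|Y_k^\circ\rangle\langle Y_k^\circ|$ has density $e^{-M\mathrm{Tr}K}/Z_*$. Hence

$$\nu(dY,dH)=J\,e^{M\mathrm{Tr}K}\,\mathbf 1_{\mathrm{Tr}K\le N^6}\,Q_0(dY)\,dH$$

projects to $J\,dK\,dH/Z_*$ on $\{\mathrm{Tr}K\le N^6\}$.

Let $\hat K=\sum|Y_k\rangle\langle Y_k|$, $\hat\Phi(X)=\sum Y_kXY_k^\dagger$ and $\Gamma=\sum Y_k^\dagger Y_k$. We use three measures of size:

$$\xi=1+N\|\hat K\|+N\|\hat\Phi-P\|,\qquad\eta=\xi+\sqrt N\|H\|_2,\qquad\zeta=\xi+N\|H\|+N\|\Gamma-\mathbb 1\|.$$

They satisfy $\xi\le\eta\le\zeta$, and

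$$Q_0(\xi>t)\le e^{-cnt}\qquad(t\ge C).\tag{S15}$$

For $\hat K$, this is the standard tail bound for the norm of an $N^2\times n$ Gaussian matrix [17]. For $\hat\Phi$, fix $X,X'$ of unit Hilbert–Schmidt norm. Then $\langle X,\hat\Phi X'\rangle$ is a quadratic form in standard Gaussians with mean $\langle X,PX'\rangle$. Its matrix has operator norm at most $1/M$ and Hilbert–Schmidt norm $\sqrt n/M$. By the Hanson–Wright inequality [17], a deviation $t/N$ has probability at most $4e^{-cn\min(t^2,t)}$. A union bound over nets of size $e^{Cn}$ proves (S15).

Put $g_k=\mathrm{Tr}Y_k/N$ and $S=\sum_k\bar g_kY_k^\circ$. Then $|g|^2\le\xi/N^2$ and $\|S\|_2\le\xi N^{-3/2}$, while

$$\Gamma=\Gamma_K+S+S^\dagger+|g|^2\mathbb 1,\qquad\hat\Phi(X)=\Phi_K(X)+SX+XS^\dagger+|g|^2X.\tag{S16}$$

Thus $\|\Phi_K-P\|\le C\xi/N$. Applying $\hat\Phi^\dagger-P$ and $\Phi_K^\dagger-P$ to $\mathbb 1$ shows that $\|\Gamma-\mathbb 1\|_2$ and $\|\Gamma_K-\mathbb 1\|_2$ are at most $C\xi/\sqrt N$.

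The superoperator $\mathcal E=\mathcal L+\mathrm{id}-P$ has eigenvalues $0$ and $\lambda_a+1$. It equals $-i[H,\cdot]+\mathcal E_D$, where $\mathcal E_D=\Phi_K-P-\frac12\{\Gamma_K-\mathbb 1,\cdot\}$. The preceding bounds give

$$\|\mathcal E_D\|\le C\xi/\sqrt N,\qquad\|\mathcal E_D\|_2\le C\xi,\qquad\|\mathcal E\|_2\le C\eta,\qquad\|\mathcal E\|\le C\zeta/N.\tag{S17}$$

**Lemma 3.** *There is a constant $C_0\geq 1$ such that, with $\ell=(\log N)^{C_0}$ and $\mathcal G=\{\eta\le\ell\}$, one has $\nu(\mathcal G^c)\le e^{-n\log^2N}$.*

*Proof.* By (S9) and Lemma 2, the set where $I_1+I_2>n\log^4N$ has measure at most $e^{-cn\log^4N}$. We work on its complement.

There (S14) confines $H$ to a ball of volume at most $e^{Cn\log^4N}$. Also $\log\mathrm{shc}\,u\le(1+|u|)\min(u^2,1)$, and $x_a\le1+C\xi/\sqrt N$ by (S17). So (S9) and (S10) give

$$Je^{M\mathrm{Tr}K}\le\exp\big[Cn(\log^4N)(1+\xi/\sqrt N)\big].$$

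By (S15), the part with $\xi>\log^5N$ has measure at most $e^{-cn\log^5N}$. We discard it too.

It remains to bound $H$. Write $a\prec b$ for $a\le b(\log N)^C$. Kahan's theorem and (S17) match the eigenvalues of $\mathcal E$ to the numbers $i(H_j-H_l)$, where $H_j$ are the eigenvalues of $H$, with total squared error $\prec1$. In particular $\sum u_{ab}^2\prec n$.

Put $d(t)=\min(|t|,1)$, a subadditive function. A pair with $|v_{ab}|\ge|u_{ab}|$ contributes at least $c\,d(v_{ab})^2$ to $I_2$. Hence $\sum_{a,b} d(v_{ab})^2\prec n$, and for some $b$ we have $\sum_ad(y_a-y_b)^2\prec1$. The matching then gives $\sum_{j,l}d(H_j-H_l-y_b)^2\prec1$. Exchanging $j$ with $l$ and using subadditivity removes $y_b$:

$$\sum_{j,l}d(H_j-H_l)^2\prec1 .$$

If the spectrum of $H$ had diameter greater than $1$, this sum would be at least $N/4$. So the diameter is at most $1$, and the sum equals $2N\,\mathrm{Tr}H^2$. Thus $\eta\prec1$. ∎

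On $\mathcal G$ we have $\mathrm{Tr}K\le N^6$ and $\zeta\le C\ell\sqrt N$. In particular $\|\mathcal E\|$ and $\|\Gamma-\mathbb 1\|$ are $o(1)$ there.

### E. Comparison with the random matrix model

We regard $Q$ as a law of $(Y,H)$ and denote its expectation by $\mathbb E$.

**Lemma 4.** *We have $Q(\mathcal G)\to1$. On $\mathcal G$ one can write $d\nu/dQ=a_Ne^{R}$, where*

$$a_N\asymp(1-e^{-1})^n\Big(\frac{72\pi}{11N^3}\Big)^{n/2},$$

*$R\,\mathbf 1_{\mathcal G}$ is bounded in $Q$-probability, and $\mathbb E[e^{2R};\mathcal G]\le C$.*

*Proof.* **The density.** Under $Q_0$, polar decomposition gives $Y_k=V_k\Gamma^{1/2}$, with $V$ Haar and $\Gamma$ an independent Wishart matrix with $M$ degrees of freedom. So the $Q$-law of $Y$ has density

$$\gamma_N^{-1}\exp\big[(M-M')\,\mathrm{Tr}(\Gamma-\mathbb 1-\log\Gamma)\big]$$

with respect to $Q_0$, where $\gamma_N\asymp(12/11)^{n/2}$ by (S1). Put $a_N=(1-e^{-1})^n(6\pi/M)^{n/2}\gamma_N$, and define

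$$A_0=n\,(\mathrm{Tr}\Gamma-N)^2,\qquad A_1=n\,\mathrm{Tr}K^\circ K^{\circ T},\qquad A_2=M\,\mathrm{Tr}(\Gamma-\mathbb 1)^3,$$

$$A_3=M\,\mathrm{Re}\,\mathrm{Tr}(\Gamma^\circ S),\qquad A_4=n-N\,\mathrm{Tr}K=\sum_a(\lambda_a+1).$$

Expand (5) around $\lambda_a=-1$. By (S17), $\sum|\lambda_a+1|^2\le C\eta^2$ and $n\sum|\lambda_a+1|^4\le C\eta^2\zeta^2$. With (6), this gives on $\mathcal G$

$$\log J+M\mathrm{Tr}K=n\log(1-e^{-1})-\tfrac M6\mathrm{Tr}H^2+\tfrac M{24}\|\Gamma_K^\circ\|_2^2+\tfrac1{12}A_1+O(|A_4|+\eta^2\zeta^2).$$

By (S16) and Taylor's formula,

$$M\|\Gamma_K^\circ\|_2^2=M\|\Gamma-\mathbb 1\|_2^2-A_0-4A_3+O(\xi^2),$$

$$\tfrac M{24}\|\Gamma-\mathbb 1\|_2^2=(M-M')\,\mathrm{Tr}(\Gamma-\mathbb 1-\log\Gamma)+\tfrac1{36}A_2+O(\eta^2\zeta^2).$$

Therefore

$$R=-\tfrac1{24}A_0+\tfrac1{12}A_1+\tfrac1{36}A_2-\tfrac16A_3+O(|A_4|+\eta^2\zeta^2).\tag{S18}$$

**Tails.** For a constant $t_0$,

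$$Q(\zeta>t)\le e^{-cNt^2}\qquad(t_0\le t\le N).\tag{S19}$$

For $N\|H\|$ and $N\|\Gamma-\mathbb 1\|$, these are the usual Gaussian bounds on extreme singular values [17]. For $\xi$, take an independent Wishart matrix $\Gamma_0$ with $M$ degrees of freedom and mean $\mathbb 1$. Then $Y^0=V\Gamma_0^{1/2}$ has law $Q_0$, and $Y_k=Y_k^0\,\Gamma_0^{-1/2}\Gamma^{1/2}$. If $\Gamma$ and $\Gamma_0$ are within $t/N\le1/2$ of $\mathbb 1$, then $\xi(Y)\le C(\xi(Y^0)+t)$. Now (S15) gives (S19), and in particular $Q(\mathcal G)\to1$.

**Means.** We show that $\mathbb EA_j=O(1)$ for every $j$. The Wishart moments give $\mathbb EA_0=nN/M'$ and $\mathbb EA_2=M(N^3+N)/M'^2$. The entries of $V$ are uncorrelated with variance $1/M$, so

$$\mathbb E[A_3\mid\Gamma]=\frac nN\|\Gamma^\circ\|_2^2,\qquad\mathbb E[N|g|^2\mid\Gamma]=\frac{\mathrm{Tr}\Gamma}{N^2}.$$

We have $\mathbb E\|\Gamma-\mathbb 1\|_2^2=N^2/M'$ and $0\le\mathrm{Tr}K=\mathrm{Tr}\Gamma-N|g|^2$. It follows that $\mathbb EA_3=O(1)$, $\mathbb EA_4=0$, and $\mathbb E(\mathrm{Tr}K)^2=\mathbb E(\mathrm{Tr}\Gamma)^2+O(1)$.

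Next, $\mathrm{Tr}KK^T=\sum_{k,k'}|\mathrm{Tr}(Y_k^\circ Y_{k'}^\circ)|^2$. Given $\Gamma$, each trace is the same symmetric bilinear form, evaluated on $V_k$ and $V_{k'}$. Taking $\Gamma$ diagonal shows that the squared moduli of its coefficients sum to

$$b(\Gamma)=(1+N^{-2})(\mathrm{Tr}\Gamma)^2-\tfrac2N\mathrm{Tr}\Gamma^2 .$$

In the Weingarten formula for fourth moments of $V$ [18], a pairing of rows and a pairing of columns have joint weight $1/(M^2-1)$ if they agree, and $-1/(M(M^2-1))$ otherwise. The direct row pairing contributes for all $n^2$ pairs $(k,k')$, and the crossed one for the $n$ pairs with $k=k'$. Bounding the disagreeing terms by Cauchy–Schwarz,

$$n\,\mathbb E[\mathrm{Tr}KK^T\mid\Gamma]=\frac{n(n^2+n)}{M^2-1}\,b(\Gamma)\,(1+O(M^{-1}))=b(\Gamma)\,(1+O(M^{-1})).$$

The expectation of this is $\mathbb E(\mathrm{Tr}\Gamma)^2+O(1)$. Since $A_1=n\,\mathrm{Tr}KK^T-(\mathrm{Tr}K)^2$, we get $\mathbb EA_1=O(1)$.

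**Concentration.** We use concentration for Gaussian measure and for Haar measure on $SU(M)$ [19]. If $f(V,G)$ has Lipschitz constant $\kappa\sqrt M$ in the Hilbert–Schmidt metric, then $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{C\theta^2\kappa^2}$.

Let $t_0\le t\le\ell^3$. Take two points $(V,G)$ of the set $\{\zeta\le t\}$ at distance $\varepsilon$, and denote differences between them by $\delta$. Telescoping gives

$$\|\delta\Gamma\|_2,\ \|\delta Y\|_2\le C\varepsilon,\qquad\|\delta K\|_2\le C\varepsilon\sqrt{t/N},\qquad\|\delta S\|_2\le C\varepsilon\sqrt t/N .$$

At both points $\|K^\circ\|_2\le t$, $\|\Gamma-\mathbb 1\|\le t/N$ and $\|S\|_2\le tN^{-3/2}$. Hence $A_1,\dots,A_4$ have Lipschitz constant $Ct^2\sqrt M$ on this set. For $A_1$ we used only $\xi\le t$ and $\|\Gamma-\mathbb 1\|\le1/2$, so it also has Lipschitz constant $C\ell^2\sqrt M$ on all of $\mathcal G$.

Extend these restrictions to the whole space with the same constants. Each extension agrees with $A_j$ outside an event of probability at most $e^{-cN}$, and both have second moments at most $N^C$. So the extensions have bounded means. For each fixed $\theta>0$ and $1\le j\le4$ we obtain

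$$\mathbb E[e^{\theta|A_j|};\zeta\le t]\le e^{C_\theta t^4},\qquad\mathbb E[e^{\theta|A_1|};\mathcal G]\le e^{C_\theta\ell^4}.\tag{S20}$$

Taking $t=t_0$ and using $\mathbb EA_0=O(1)$ shows that $R\,\mathbf 1_{\mathcal G}$ is bounded in probability.

**The second moment.** Drop the nonpositive term $-A_0/24$ from (S18) and split $\mathcal G$ into three parts.

- The part $\zeta\le t_0$ contributes $O(1)$ to $\mathbb E[e^{2R};\mathcal G]$, by (S20) and Hölder's inequality.
- The part $t_0<\zeta\le\ell^3$ contributes at most $e^{C\ell^{12}-cN}$, by (S19), (S20) and Hölder's inequality.
- On all of $\mathcal G$, the bounds of Section D give $|A_2|+|A_3|+|A_4|+\eta^2\zeta^2\le CN\ell^2\zeta$. So the part $\zeta>\ell^3$ contributes at most $e^{C\ell^4}\,\mathbb E[e^{CN\ell^2\zeta};\ell^3<\zeta\le N]^{1/2}$. This tends to zero by (S19). ∎

### F. Proofs of the theorems

On $\mathcal G$ all $\lambda_a$ are close to $-1$. Hence $\mathcal L$ is the principal logarithm of $e^{\mathcal L}$, and the exponential map is injective on these generators.

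Let $\mu_0$ be the flat volume restricted to Markovian channels and divided by $v_N$. Let $\mu_1$ be the image of $\nu|_{\mathcal G}$ under $(Y,H)\mapsto e^{\mathcal L}$. Injectivity gives $\mu_1\le\mu_0$. By the area formula, $\mu_0$ is at most the image of the whole of $\nu$ plus the contribution of (S4). Lemma 3 then bounds the total mass of $\mu_0-\mu_1$ by $2e^{-n\log^2N}=o(a_N)$. By Lemma 4, the total mass of $\mu_1$ is $a_N\mathbb E[e^R;\mathcal G]\asymp a_N$.

*Proof of Theorem 1.* The Markovian channels thus have volume $\asymp v_Na_N$. By (S2), (S3) and $Z_{n+1}(n+1)=(2\pi)^nn!\,Z_n(n)$,

$$p_N\asymp\frac{N^{n+1/2}\,M^{-n^2}\,a_N\,Z_N(N^3)}{(2\pi)^n\,n!}.$$

Insert $a_N$ from Lemma 4, together with

$$M^{-n^2}\asymp N^{-3n^2}e^n,\qquad n!\asymp N^{2n+1}e^{-n},\qquad Z_N(N^3)\asymp(2\pi)^{n/2}N^{3(n+1)^2-3(n+1)/2}e^{-N^4}.$$

The result is $p_N\asymp N^{2n+1}\beta^ne^{-N^4}$, which is (2). ∎

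*Proof of Theorem 2.* The comparison of $\mu_0$ with $\mu_1$ shows that, uniformly over Borel sets $\mathcal A$,

$$\mu(\mathcal A)=\frac{\mathbb E[e^R;\ \mathcal G\cap\{e^{\mathcal L}\in\mathcal A\}]}{\mathbb E[e^R;\mathcal G]}+o(1).$$

Cauchy–Schwarz and Lemma 4 give $\mu(\mathcal A)\le C\,Q(e^{\mathcal L}\in\mathcal A)^{1/2}+o(1)$. Conversely, for each fixed $r>0$,

$$Q(e^{\mathcal L}\in\mathcal A)\le Ce^r\mu(\mathcal A)+Q(\mathcal G\cap\{R<-r\})+o(1).$$

Let $N\to\infty$ and then $r\to\infty$. ∎

*Proof of the Corollary.* By the area formula, Lemma 3 and (S4), the channels that have some generator with $\|\mathcal E\|>1/2$ have $\mu$-probability $o(1)$. For every other Markovian channel, the only generator is the principal logarithm. By Theorem 2, it now suffices to prove the remaining claims under $Q$.

By (S17) and (S19), $\|\mathcal L-(P-\mathrm{id})\|\le C/N$ with probability tending to one. This gives the approximation of $\Lambda$, since $e^{P-\mathrm{id}}=e^{-1}\mathrm{id}+(1-e^{-1})P$.

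The first limit in (4) holds because $A_4$ is bounded in probability. The second is the law of large numbers. For the third, $N\|\Gamma-\mathbb 1\|_2^2$ has mean $N^3/M'\to12/11$ and variance $O(N^{-2})$, while $\|\Gamma-\Gamma_K\|_2\le C\xi N^{-3/2}$. Finally, (6) gives

$$\sum_a(\lambda_a+1)^2=\frac{A_1+A_4^2}{n}+\frac N2\|\Gamma_K^\circ\|_2^2-2N\,\mathrm{Tr}H^2\ \longrightarrow\ \frac6{11}-6=-\frac{60}{11}.\qquad∎$$
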